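# Average-Reward Decentralized Markov Decision Processes with Arbitrary Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing the average reward of two independent agents over stationary policies is known to be NP-complete when all their Markov chains are aperiodic. We remove this assumption and determine the complexity for every choice of allowed periods, each standard chain structure, and any fixed number of agents. Recurrent models are always NP-complete. Unichain models are NP-complete when the periods of different agents have no common divisor above two, and multichain models are NP-complete when these periods are coprime. Every other case is complete for the existential theory of the reals, even if only one agent makes decisions. Approximating the value to a precision given in binary is NP-complete in all cases.

## 1 Introduction

Many planning problems involve agents that share an objective but act on private information. In general such problems are NEXP-complete already over a finite horizon [Bernstein *et al.*, 2002]. The complexity drops to NP when each agent controls and observes its own Markov decision process (MDP) and the agents interact only through the reward [Becker *et al.*, 2004; Goldman and Zilberstein, 2004].

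Petrik and Zilberstein [2007] studied this model under the average-reward criterion. They proved that optimizing over stationary policies is NP-complete and that a deterministic policy is optimal. Their analysis assumes that every policy induces aperiodic chains, so that the gain is bilinear in the limiting distributions. The assumption excludes agents that follow duty cycles, patrol routes, or transmission frames. For such agents the gain also depends on their relative phase.

We classify the problem without this assumption. The answer depends on the largest common divisor $d^*$ that the periods of two different agents can have. The problem is NP-complete for all recurrent models, for unichain models with $d^*\le2$, and for multichain models with $d^*=1$. Otherwise it is complete for $\exists\mathbb R$, the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$. The theorem of Petrik and Zilberstein is the case of two agents with all periods equal to one.

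Completeness for $\exists\mathbb R$ is known for parametric Markov chains [Junges *et al.*, 2021], stationary Nash equilibria with payoff constraints [Hansen and Sølvsten, 2020], and restricted policies in multi-environment partially observable MDPs [Bovy *et al.*, 2026]. Those models can share a parameter among arbitrarily many states, or impose several constraints at once. In our hard instances a single agent maximizes a single expectation, and all it lacks is the time modulo a constant.

Section 2 defines the model. Section 3 derives a formula for the gain, states the classification, and proves the upper bounds and NP-hardness. Section 4 proves $\exists\mathbb R$-hardness. Section 5 applies a known floating-point technique to approximation.

## 2 Periodic DEC-MDPs

The number $k\ge2$ of agents is fixed throughout.

**Definition 2.1.** A DEC$_k$-MDP consists of a *local process* for each agent $i$ and a joint reward. The local process has finite sets $S_i$ of states and $\mathcal A_i$ of actions, transition probabilities $P_i(s'\mid s,a)$, and an initial state. The reward $R(z_1,\dots,z_k)$ depends on the pairs $z_i\in S_i\times\mathcal A_i$. All data are explicit tables of rationals.

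A *policy* $\pi$ gives a distribution $\pi_i(\cdot\mid s)$ over actions for each agent and local state. Thus policies are stationary and may randomize. The agents move and randomize independently. Let $Z^i_t$ be the state-action pair of agent $i$ at time $t$.

**Definition 2.2.** The *gain* and the *value* are
$$g(\pi)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbf E\,R(Z^1_t,\dots,Z^k_t),\qquad \mathrm{val}=\sup_\pi g(\pi).$$
The *value problem* asks whether $\mathrm{val}>\theta$ for a given rational $\theta$.

**Definition 2.3.** A model is *recurrent* if every deterministic policy makes each local chain irreducible. It is *unichain* if every such chain has one recurrent class. The *multichain* case imposes no restriction. For nonempty sets $D_1,\dots,D_k$ of positive integers, a model *has periods in* $D_1,\dots,D_k$ if, under every deterministic policy, each recurrent class of agent $i$ has period in $D_i$. We put
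$$d^*=\sup\{\gcd(d,d') : d\in D_i,\ d'\in D_j,\ i\ne j\}.$$

These conditions are treated as promises on the input.

A small example shows what changes with periodicity. Agent 2 alternates between states 0 and 1, starting at 0. Agent 1 starts at 1 and always moves from 1 to 0. At 0 it can stay or move to 1. The reward is one when both agents are at 1, and zero otherwise. Both deterministic policies have gain zero. Staying with probability $x\in(0,1)$ gives gain $(1-x)/(4-2x)$. Hence the value is $1/4$ and no policy attains it. This model is unichain with $d^*=2$, so membership in NP for that case cannot be shown by guessing a deterministic policy and computing its gain.

## 3 Basic Properties

We first check that randomization respects the chain structure, and then evaluate a fixed policy.

**Lemma 3.1.** *Under any policy, the period of each recurrent class of agent $i$ divides an element of $D_i$. Each local chain has one recurrent class if the model is unichain, and is irreducible if the model is recurrent.*

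*Proof.* Choose a deterministic policy $\pi'$ within the support of $\pi$. Its transition graph is a subgraph of that of $\pi$. Each recurrent class of $\pi$ is closed under $\pi'$, so it contains a recurrent class of $\pi'$ together with all the cycles of that class. The claims follow. □

Fix one agent and its policy, and let $X_t$ be its state. For a recurrent class $C$ of period $d_C$, choose labels $c:C\to\mathbb Z_{d_C}$ that increase by one along every transition. Let $p_C$ be the stationary state-action distribution on $C$, and let $T_C$ be the entrance time. For a root of unity $\zeta$ with $\zeta^{d_C}=1$, put
$$m_C(\zeta)=\mathbf E\big[\zeta^{\,c(X_{T_C})-T_C};\ T_C<\infty\big].$$
Define $p^\zeta(s,a)=m_C(\zeta)\zeta^{-c(s)}p_C(s,a)$ if $s$ lies in such a class, and $p^\zeta(s,a)=0$ otherwise. In particular, $p^1$ is the limiting distribution. We extend $R$ multilinearly to complex vectors.

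**Theorem 3.2.** *The gain of any policy is*
$$g(\pi)=\sum_{\zeta_1\cdots\zeta_k=1}R\big(p_1^{\zeta_1},\dots,p_k^{\zeta_k}\big).\tag{3.1}$$
*If $d^*=1$, only $\zeta_1=\dots=\zeta_k=1$ contributes. If $d^*\le2$, only $\zeta_i=\pm1$ contribute.*

*Proof.* Suppose that a chain enters $C$ at time $T$ in state $s'$. By the convergence theorem for periodic chains, the probability of the pair $(s,a)$ at time $t$, for $s\in C$, is
$$p_C(s,a)\sum_{\zeta^{d_C}=1}\zeta^{\,c(s')+t-T-c(s)}+o(1).$$
By dominated convergence, the law of $Z_t^i$ is $\sum_\zeta\zeta^tp_i^\zeta+o(1)$. The agents are independent, so substituting into $R$ and averaging over $t$ gives (3.1).

In a nonzero term, Lemma 3.1 gives $\zeta_i^{d_i}=1$ for some $d_i\in D_i$. Since $\zeta_i$ is the inverse of the product of the other roots, its order divides
$$\gcd\big(d_i,\operatorname{lcm}_{j\ne i}d_j\big)=\operatorname{lcm}_{j\ne i}\gcd(d_i,d_j).$$
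This proves the last two claims. □

The following theorem is our main result.

**Theorem 3.3.** *Fix $k\ge2$ and nonempty sets $D_1,\dots,D_k$ of positive integers. The value problem for DEC$_k$-MDPs with periods in $D_1,\dots,D_k$ has the following complexity.*

| | $d^*=1$ | $d^*=2$ | $d^*\ge3$ |
|---|---|---|---|
| Recurrent | NP-complete | NP-complete | NP-complete |
| Unichain | NP-complete | NP-complete | $\exists\mathbb R$-complete |
| Multichain | NP-complete | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

*The $\exists\mathbb R$-hardness holds even if one agent has two actions and every other agent follows a fixed cycle.*

The theorem follows from the next three propositions and Theorems 4.4 and 4.6.

**Proposition 3.4.** *In the six cases marked NP-complete, the value is a rational of polynomial bit length and the value problem is in NP. If $d^*=1$, a deterministic policy is optimal.*

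*Proof.* If $d^*=1$, then $g=R(p_1^1,\dots,p_k^1)$, and the argument of [Petrik and Zilberstein, 2007] applies. With the other agents fixed, each agent faces an ordinary average-reward MDP, which has a deterministic optimal policy [Puterman, 2005]. So the agents can be made deterministic one at a time without loss. The gain of a deterministic policy is computed by linear algebra.

Now suppose that the model is recurrent, or unichain with $d^*\le2$. Fix a *support* $\sigma$, that is, a nonempty set of actions at each local state. All policies with support exactly $\sigma$ have the same recurrent classes $C_i$, periods $d_i$, and labels $c_i$.

Let $\Pi_\sigma$ be the set of policies with support contained in $\sigma$. For $\pi\in\Pi_\sigma$, the set $C_i$ is still closed. By Lemma 3.1 it contains the only recurrent class of $\pi_i$, and so is reached almost surely. Define $g_\sigma(\pi)$ by (3.1), using the fixed $C_i,d_i,c_i$ together with the stationary distribution $p_i$ and the law of entrance into $C_i$ under $\pi_i$. This function is real, and it equals $g$ on policies with support exactly $\sigma$.

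We claim that $g_\sigma$ is continuous on $\Pi_\sigma$. We also claim that, as a function of any one distribution $\pi_i(\cdot\mid s)$, it is a ratio of real affine functions whose denominator does not vanish.

First let $s\in C_i$. The law of entrance does not depend on $\pi_i(\cdot\mid s)$. Let $P$ be the transition matrix on $C_i$, and let $\tau(u)$ be the principal minor of $I-P$ omitting state $u$. The Markov chain tree theorem gives
$$p_i(u,a)=\frac{\tau(u)\,\pi_i(a\mid u)}{\sum_v\tau(v)},$$
where the denominator is positive because there is one recurrent class. Numerator and denominator are both affine in $\pi_i(\cdot\mid s)$, and $g_\sigma$ is linear in $p_i$.

Next let $s\notin C_i$. The model is then not recurrent, so only the roots $\pm1$ occur. Neither $p_i$ nor $m_{C_i}(1)=1$ depends on $\pi_i(\cdot\mid s)$. The only remaining quantity is $m_{C_i}(-1)$, which occurs when $d_i$ is even, and $g_\sigma$ is affine in it. Its values $m(u)$ for the possible initial states satisfy $m(u)=(-1)^{c_i(u)}$ on $C_i$ and $m(u)=-\sum_vP(u,v)m(v)$ elsewhere, where $P$ is now the full local transition matrix. This system has matrix $I+Q$, where $Q$ is the restriction of $P$ to the complement of $C_i$. Since $Q$ has spectral radius below one, Cramer's rule gives the required ratio. The same formulas prove continuity.

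Such a ratio attains its maximum over a simplex at a vertex. Treating the states one at a time shows that $g_\sigma$ is maximized at a deterministic policy. Policies with support exactly $\sigma$ are dense in $\Pi_\sigma$, so
$$\mathrm{val}=\max_\sigma\ \max\{g_\sigma(\pi):\pi\in\Pi_\sigma\text{ deterministic}\}.\tag{3.2}$$

The certificate is the pair $(\sigma,\pi)$. If $d^*\le2$, the formulas above evaluate $g_\sigma(\pi)$ in rational arithmetic. In the recurrent case, give each initial state label zero. Then $g_\sigma(\pi)$ is the average, over $0\le t<\prod_id_i$, of $R$ applied to the vectors $d_i\,p_i(s,a)\mathbf 1[c_i(s)\equiv t]$. Both computations take polynomial time. □

**Proposition 3.5.** *The value problem is NP-hard for recurrent models with periods in any $D_1,\dots,D_k$.*

*Proof.* We repeat a static team problem, in the spirit of [Tsitsiklis and Athans, 1985]. Take a graph with $n$ vertices and $m$ arbitrarily oriented edges, and choose $d_i\in D_i$. The state of agent $i\in\{1,2\}$ consists of a vertex, redrawn uniformly at each step, and a counter that advances modulo $d_i$. Each other agent $i$ follows a cycle of length $d_i$.

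The actions are two colors. Equal colors earn zero. Different colors at vertices $u,v$ earn $1$ if $(u,v)$ is an edge, $-m$ if $u=v$, and zero otherwise. At each time $t\ge1$, the expected reward is an average over pairs of colorings. Two different colorings earn at most zero, and a common coloring earns the size of its cut divided by $n^2$. Thus $n^2\,\mathrm{val}$ is the size of a maximum cut. □

**Proposition 3.6.** *The value problem is in $\exists\mathbb R$ for all models.*

*Proof.* Let $P$ and $\alpha$ be the transition matrix and initial distribution of the joint chain. The equations $(I-P^T)p=0$ and $p+(I-P^T)q=\alpha$ are solvable, and force $p$ to be the limiting distribution [Petrik and Zilberstein, 2007, Theorem 3.2]. The entries of $P$ and the expected one-step rewards are polynomials of degree at most $k$ in $\pi$. So $g(\pi)>\theta$ is expressed by an existential formula of polynomial size and degree at most $k+1$. □

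## 4 Hardness Reductions

This section proves the $\exists\mathbb R$ lower bounds. After renumbering the agents, fix $d_i\in D_i$ with $d=\gcd(d_1,d_2)\ge2$. We call a positive rational *effective* if it can be computed in polynomial time from the input of the reduction.

### 4.1 Delay Networks and Quadratic Systems

A *delay network* is a finite MDP with a start node and terminal nodes, in which each transition also produces a random delay in $\mathbb Z_d$. From every node and under every policy, a terminal must be reached almost surely. The payoff $r(o,T)$ depends on the terminal $o$ and the total delay $T\in\mathbb Z_d$. A policy sees only the current node.

**Lemma 4.1.** *A delay network can be converted in polynomial time into a DEC$_k$-MDP with periods in $D_1,\dots,D_k$ whose value is the supremum of the expected payoff. Only agent 1 makes decisions. If there is one terminal, the model is unichain.*

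*Proof.* Each agent $i\ge2$ follows a cycle of length $d_i$ from position zero. Agent 1 runs the network. A transition with delay $j\in\{0,\dots,d-1\}$ becomes a path of $d+j$ steps through new states without choices. Each terminal becomes position zero of its own cycle of length $d_1$. These cycles are the only recurrent classes of agent 1.

When agent 1 is at position $u$ on the cycle of $o$ and agent 2 is at position $v$, the reward is $r(o,(v-u)\bmod d)$. Other rewards are zero. After absorption we always have $v-u\equiv T\pmod d$, so the gain is $\mathbf E\,r(o,T)$. □

We use two published facts.

* **(F1)** It is $\exists\mathbb R$-hard to decide whether given integer polynomials of degree at most two have a common zero in the unit ball [Schaefer, 2013, Lemma 3.9].
* **(F2)** Suppose that a subset of $\mathbb R$ is defined by an existential formula of bit length $L$ and bounded degree. Then its nonzero boundary points have absolute value at least $2^{-2^{\mathrm{poly}(L)}}$. This follows from the coefficient bounds for quantifier elimination [Basu *et al.*, 2006, Theorem 14.16] and Cauchy's root bound.

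The next lemma uses repeated squaring, a standard way of passing from equations to strict inequalities [Ouaknine and Worrell, 2014; Schaefer and Štefankovič, 2017]. A *diagonal form* is a polynomial $\sum_jc_j\xi_j^2$.

**Lemma 4.2.** *Let $f_0,\dots,f_m$ be rational forms on $\mathbb R^N$, where $f_0$ is diagonal and each other form is linear or diagonal. It is $\exists\mathbb R$-hard to distinguish the following cases.*

* *Yes: some $\xi\in[-1,1]^N$ has $f_1(\xi)=\dots=f_m(\xi)=0$ and $f_0(\xi)\ne0$.*
* *No: $f_0^2\le\sum_{e\ge1}f_e^2$ throughout $[-1,1]^N$.*

*Proof.* Adding a slack variable to (F1) gives quadratic polynomials $q_j(z)$, one of which is $\|z\|^2-1$. If they have no common zero, then $\sum q_j^2$ has a positive minimum. By (F2) we can compute a polynomially bounded $\ell$ such that, in this case, $\sum|q_j|\ge4^{-2^\ell}$ everywhere.

Add variables $t_0,\dots,t_\ell,s$ and the polynomials
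$$t_0-\tfrac14,\qquad t_{j+1}-t_j^2\quad(0\le j<\ell),\qquad t_\ell^2+s^2-1.$$
Let $\Delta$ be the sum of the absolute values of all the polynomials. A solution of the original system extends to a point with $\Delta=0$ and $t_\ell\ne0$.

If there is no solution, then $|t_\ell|\le(\ell+9)\Delta$ everywhere. Indeed, for $\Delta\ge1/8$ we have $|t_\ell|\le1+\Delta\le9\Delta$. For $\Delta<1/8$, induction gives $|t_j|\le1/2$ and $|t_j-4^{-2^j}|\le(j+1)\Delta$, and we use $4^{-2^\ell}\le\Delta$.

Homogenize each polynomial to degree two with a new variable $y_0$, and replace $t_\ell$ on the left of this inequality by the distinguished form $t_\ell y_0$. The inequality persists, by scaling if $y_0\ne0$ and trivially otherwise.

Call all the variables $y_i$. For $i<j$, introduce a variable $y_{ij}$ and the linear form $y_{ij}-y_i-y_j$. Replace each product $y_iy_j$ by $(y_{ij}^2-y_i^2-y_j^2)/2$. On the unit cube this changes the product by at most $\frac32|y_{ij}-y_i-y_j|$. In the unsolvable case, the resulting forms therefore satisfy $|f_0|\le M\sum_{e\ge1}|f_e|$ on the cube, with $M$ effective. Dividing $f_0$ by $mM$ gives the No condition. In the solvable case, homogeneity lets us scale the witness into the cube. □

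### 4.2 Unichain Models

Let $d\ge3$. Then
$$\Lambda=\{\zeta-\zeta^{-1}:\zeta^d=1\}\setminus\{0\}$$
is a nonempty set of imaginary numbers. For $\lambda=\mathrm i\beta$ and real $x$, put $w_\lambda(x)=x/(1-\lambda x)$. This number satisfies
$$|w_\lambda(x)|\le|x|,\qquad \operatorname{Im}w_\lambda(x)=\beta\,|w_\lambda(x)|^2.\tag{4.1}$$
It thus lies on a circle. We encode arithmetic by linear equations between points on a circle, an idea familiar from planar linkages [Kapovich and Millson, 2002; Schaefer, 2013]. Here the encoding has to work for all $\lambda\in\Lambda$ at once.

Put $n=4N$ and $\mathcal X=[-\frac1{2d},\frac1{2d}]^n$, and apply $w_\lambda$ to vectors coordinatewise.

**Lemma 4.3.** *From an instance of Lemma 4.2 one can compute in polynomial time an $n\times n$ matrix $H(\lambda)$ over $\mathbb Q[\lambda]$, of degree at most two and Hermitian for imaginary $\lambda$, such that $\mathcal H_\lambda(x)=w_\lambda(x)^*H(\lambda)w_\lambda(x)$ has these properties.*

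* *Yes: some $x\in\mathcal X$ has $\mathcal H_\lambda(x)<0$ for all $\lambda\in\Lambda$.*
* *No: $\mathcal H_\lambda(x)\ge0$ for all $x\in\mathcal X$ and $\lambda\in\Lambda$.*

*Proof.* Name the coordinates of $w_\lambda(x)$ as $a_j,b_j,z_j,z'_j$, for $1\le j\le N$. Define
$$U_j=a_j+b_j-2\lambda z_j,\qquad U'_j=z_j+z'_j,\qquad \Sigma=\sum_j\big(|U_j|^2+|U'_j|^2\big).$$
If $f_e=\sum c_j\xi_j$, put $L_e=\sum c_j(a_j-\lambda z_j)$. If $f_e=\sum c_j\xi_j^2$, put $L_e=\sum c_jz_j$. For an effective $\kappa$ chosen below, let
$$\mathcal H_\lambda=\kappa\Sigma+\sum_{e\ge1}|L_e|^2-\tfrac14|L_0|^2.$$
Since $\bar\lambda=-\lambda$, the matrix of this form is of the required kind.

In the Yes case, set the four coordinates of $x$ with index $j$ to $t\xi_j,\,-t\xi_j,\,t^2\xi_j^2,\,-t^2\xi_j^2$. We have $w_\lambda(x)=x+\lambda x^2+O(x^3)$. As $t\to0$, it follows that $U_j$, $U'_j$, and $L_e$ for $e\ge1$ are $O(t^3)$, while $L_0=t^2f_0(\xi)+O(t^4)$. Therefore
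$$\mathcal H_\lambda=-\tfrac14t^4f_0(\xi)^2+O(t^6),$$
which is negative for all $\lambda\in\Lambda$ when $t>0$ is small.

For the No case, fix $x\in\mathcal X$, $\lambda=\mathrm i\beta\in\Lambda$, and an index $j$, which we suppress. Put $u=\operatorname{Re}a$ and $\rho=|U|+|U'|$. All these quantities are bounded, and the implied constants below depend only on $d$. By (4.1),
$$\begin{aligned}
\operatorname{Im}U'&=\beta(|z|^2+|z'|^2),\\
\operatorname{Re}U&=u+\operatorname{Re}b+2\beta\operatorname{Im}z,\\
\operatorname{Im}U&=\beta(|a|^2+|b|^2-2\operatorname{Re}z).
\end{aligned}$$
The first equation gives $|z|^2=O(\rho)$, and hence $\operatorname{Im}z=O(\rho)$. The second then gives $\operatorname{Re}b=-u+O(\rho)$. The third gives
$$|a|^4+|b|^4=O(|z|^2+\rho^2)=O(\rho).$$
So $(\operatorname{Im}a)^2$ and $(\operatorname{Im}b)^2$ are $O(\rho)$, and both $|a|^2$ and $|b|^2$ equal $u^2+O(\rho)$. Using the third equation again, we obtain
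$$z=u^2+O(\rho),\qquad a-\lambda z=u+\lambda(|a|^2-z)=u+O(\rho).$$

Now let $u=(\operatorname{Re}a_j)_j\in[-1,1]^N$. The last estimates give an effective $M$ with $|L_e-f_e(u)|^2\le M\Sigma$ for all $e$. Consequently
$$|L_e|^2\ge\tfrac12f_e(u)^2-M\Sigma,\qquad |L_0|^2\le2f_0(u)^2+2M\Sigma.$$
With $\kappa=(m+1)M$ we get $\mathcal H_\lambda\ge\frac12\big(\sum_{e\ge1}f_e(u)^2-f_0(u)^2\big)\ge0$. □

**Theorem 4.4.** *If $d^*\ge3$, the value problem is $\exists\mathbb R$-hard for unichain models, and hence for multichain models.*

*Proof.* We first express $\mathcal H_\lambda$ through two separate copies $x,x'\in\mathcal X$ of the variables. Let $\lambda$ be imaginary with $|\lambda|\le2$. Write $w=w_\lambda(x)$ and $w'=w_\lambda(x')$, and put
$$y_i=\frac1{1-\lambda x_i}=1+\lambda w_i,\qquad y'_j=\frac1{1+\lambda x'_j}=1+\overline{\lambda w'_j}.$$
Choose an effective $K$ with $2K\ge\|H(\lambda)\|$ for all such $\lambda$, and define
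$$V(\lambda)=K\sum_i(y_i+y'_i-2)+\sum_{i,j}\big(2KI-H(\lambda)\big)_{ji}(y_i-1)(y'_j-1).$$
By (4.1), $\operatorname{Re}(\lambda w_i)=-|\lambda|^2|w_i|^2$. Hence
$$\begin{aligned}
\operatorname{Re}V(\lambda)&=-|\lambda|^2\big(K\|w-w'\|^2+\operatorname{Re}\,(w')^*Hw\big)\\
&\le-\tfrac12|\lambda|^2\big(\mathcal H_\lambda(x)+\mathcal H_\lambda(x')\big).
\end{aligned}\tag{4.2}$$
The inequality follows from
$$2\operatorname{Re}\,(w')^*Hw=w^*Hw+(w')^*Hw'-(w-w')^*H(w-w'),$$
and it is an equality when $x=x'$.

Set $x_0=x'_0=0$, so that $y_0=y'_0=1$. Expand $V=\sum_{i,j=0}^nC_{ij}(\lambda)y_iy'_j$ with $C_{ij}\in\mathbb Q[\lambda]$.

For a signed measure $\nu$ on $\mathbb Z_d$ and a $d$-th root of unity $\zeta\ne1$, write $\hat\nu(\zeta)=\sum_t\nu(t)\zeta^t$. The uniform distribution $\mu$ has transform zero. The measure $\eta=\delta_1-\delta_{-1}$ has transform $\lambda_\zeta=\zeta-\zeta^{-1}$. Evaluate $C_{ij}$ at $\eta$, with convolution as the product, and subtract the multiple of $\mu$ that makes the total mass zero. The result is a rational measure $\nu_{ij}$ with $\hat\nu_{ij}(\zeta)=C_{ij}(\lambda_\zeta)$. Choose an effective $\gamma$ such that every $\mu+\gamma\nu_{ij}$ is nonnegative.

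The network has a start node, nodes $0,\dots,n$ and $0',\dots,n'$, and one terminal.

* The start node moves to a uniformly chosen node $i$, with delay zero.
* Node $i$ loops with probability $1/2$, with delay law $\mu+2x_i\eta$. Otherwise it moves to a uniformly chosen node $j'$, with delay law $\mu+\gamma\nu_{ij}$.
* Node $j'$ loops with probability $1/2$, with delay law $\mu-2x'_j\eta$. Otherwise it terminates, with delay zero.

At each node with a nonzero index, the two actions set its parameter to $\pm1/(2d)$. The delay laws are then probability distributions. They are affine in the parameters, so policies correspond exactly to pairs $x,x'\in\mathcal X$.

In $\mathbf E\,\zeta^T$, the loops at node $i$ and the decision to leave contribute the factor $\frac12\sum_{h\ge0}(\lambda_\zeta x_i)^h=y_i/2$. Likewise node $j'$ contributes $y'_j/2$. Thus
$$\mathbf E\,\zeta^T=\frac{\gamma}{4(n+1)^2}\,V(\lambda_\zeta).$$
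Let the payoff be $d\,\mathbf 1[T=0]-1=\sum_{\zeta\ne1}\zeta^T$. Its expectation is a positive multiple of $\sum_{\zeta\ne1}\operatorname{Re}V(\lambda_\zeta)$, and terms with $\lambda_\zeta=0$ vanish. By (4.2) and Lemma 4.3, this is positive for some policy in the Yes case and never positive in the No case. Lemma 4.1 completes the reduction, with $\theta=0$. □

### 4.3 Multichain Models

One case remains, namely $d=2$. By Proposition 3.4, a single terminal is not enough here unless $\mathrm{NP}=\exists\mathbb R$. We therefore use both the choice of terminal and the parity of the delay.

Call an $n\times n$ matrix *small* if its entries have absolute value at most $1/(6n)$. For a small matrix $A$, a vector $x\in[-1,1]^n$, and $X=\operatorname{diag}(x)$, put
$$G_A=(I-XA)^{-1}X,\qquad\Psi_A(x)=\mathbf 1^TG_A\mathbf 1.$$
Note that $\|G_A\|\le2$. If $A+E$ is also small, then $G_{A+E}=G_A+G_AEG_{A+E}=G_A+G_{A+E}EG_A$, and so
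$$G_{A+E}=G_A+G_AEG_A+G_AEG_{A+E}EG_A.\tag{4.3}$$

**Lemma 4.5.** *Given small rational matrices $A,B$, one can construct in polynomial time a two-action delay network over $\mathbb Z_2$ whose policies correspond to $x\in[-1,1]^n$ and have expected payoff $\Psi_A(x)-\Psi_B(x)$.*

*Proof.* Let $J$ have all entries $1/(2n)$, and put $Q=J+XA(I-J)$. The entries of $Q$ lie in $[1/(4n),3/(4n)]$.

The start node moves to a uniformly chosen node $i\in\{1,\dots,n\}$. Node $i$ has actions $x_i=\pm1$. It moves to node $j$ with delay zero with probability $(Q+XB)_{ij}/2$, and with delay one with probability $(Q-XB)_{ij}/2$. With probability $1/4$ it enters the terminal $o_+$ or $o_-$ named by its action. The remaining probability leads to a terminal $o_0$. All unspecified delays are zero. The payoff is $\pm n(2-4(-1)^T)$ at $o_\pm$ and zero at $o_0$.

All probabilities are affine in $x_i$, so a policy is described by its mean actions $x$. Since $I-Q=(I-XA)(I-J)$, the vector of expected visits to the nodes is $\frac2n\mathbf 1^T(I-XA)^{-1}$. If each visit is weighted by $(-1)^{\text{delay so far}}$, it is $\frac1n\mathbf 1^T(I-XB)^{-1}$. At each visit to $i$, the probabilities of entering $o_+$ and $o_-$ differ by $x_i/4$. The expected payoff is therefore $\Psi_A(x)-\Psi_B(x)$. □

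**Theorem 4.6.** *If $d^*=2$, the value problem is $\exists\mathbb R$-hard for multichain models.*

*Proof.* Take an instance of Lemma 4.2, and put $n=4N$ and $\tau=1/(12n)$. Name the coordinates of $x$ as $a_j,a'_j,b_j,b'_j$. Let $A_0$ have entry $\tau$ in positions $(a_j,a'_j)$ and $(b_j,b'_j)$. Let $B_0$ have entry $\tau$ in positions $(a_j,a'_j)$ and $(b'_j,b_j)$. All other entries are zero. Put
$$\phi_j=a_j+a'_j+\tau a_ja'_j,\qquad\psi_j=b_j+b'_j+\tau b_jb'_j.$$
We have $G_{A_0}=X+XA_0X$, and similarly for $B_0$. Hence $\Psi_{A_0}=\Psi_{B_0}=\sum_j(\phi_j+\psi_j)$. The following functions are rational linear combinations of the entries of the indicated vectors.

| $G$ | $\mathbf 1^TG$ | $G\mathbf 1$ |
|---|---|---|
| $G_{A_0}$ | $a_j,\ b_j,\ \phi_j,\ \psi_j$ | $a'_j,\ b'_j,\ \phi_j,\ \psi_j$ |
| $G_{B_0}$ | $a_j,\ b'_j,\ \phi_j,\ \psi_j$ | $a'_j,\ b_j,\ \phi_j,\ \psi_j$ |

We build a penalty from products of the two columns within a row, and then realize it by perturbing $A_0$ and $B_0$.

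*Forcing the four copies to agree.* Suppressing $j$, let
$$h=2(\phi-\psi)^2-(a-b)(a'-b')-(a-b')(a'-b).$$
Put $s=(a+a'-b-b')/2$, $\alpha=(a-a')/2$, $\beta=(b-b')/2$, and $\Sigma_j=s^2+\alpha^2+\beta^2$. Then
$$h=2\big(2s+\tau(aa'-bb')\big)^2-2s^2+2\alpha^2+2\beta^2.$$
On the cube, $|aa'-bb'|\le2|s|+|\alpha|+|\beta|\le\sqrt{6\Sigma_j}$. Using $(u+v)^2\ge u^2/2-v^2$, we get $h_j\ge(2-12\tau^2)\Sigma_j\ge\Sigma_j$. Let $\Sigma=\sum_j\Sigma_j$.

*Encoding the forms.* Obtain $L_e$ from a linear $f_e$ by replacing $\xi_j$ with $a_j$, and from a diagonal $f_e$ by replacing $\xi_j^2$ with
$$(\phi_j-2a_j)/\tau=a_ja'_j+(a'_j-a_j)/\tau.$$
Define $L'_e$ in the same way with $a_j$ and $a'_j$ exchanged. For an effective $M$, both differ from $f_e(a)$ by at most $\sqrt{M\Sigma}$. Therefore
$$|L_eL'_e-f_e(a)^2|\le\tfrac12f_e(a)^2+3M\Sigma.$$
With $\kappa=3(m+1)M+1$, put
$$\Phi=\kappa\sum_jh_j+\sum_{e\ge1}L_eL'_e-\tfrac18L_0L'_0,\qquad\Omega=\Sigma+\sum_{e\ge0}f_e(a)^2.$$
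In the No case,
$$\Phi\ge\Sigma+\tfrac12\sum_{e\ge1}f_e(a)^2-\tfrac3{16}f_0(a)^2\ge\Omega/8.$$
In the Yes case, setting all four copies to $\xi_j$ gives $\Phi=-\Omega/8<0$.

*Realizing the penalty.* By the table, $\Phi$ is an explicit sum of products $(\mathbf 1^TGv)\big((v')^TG\mathbf 1\big)$, where $G\in\{G_{A_0},G_{B_0}\}$ and $v,v'$ are rational vectors. Only the products $(a_j-b'_j)(a'_j-b_j)$ use $G_{B_0}$. Every factor is bounded in absolute value by an effective multiple of $\sqrt\Omega$.

Let $E_A$ and $E_B$ be the sums of the matrices $v(v')^T$ over the products of each kind. Then
$$\Phi=\mathbf 1^TG_{A_0}E_AG_{A_0}\mathbf 1+\mathbf 1^TG_{B_0}E_BG_{B_0}\mathbf 1.$$
The vectors $\mathbf 1^TG_{A_0}E_A$ and $E_AG_{A_0}\mathbf 1$, and their counterparts for $B_0$, have norm at most an effective multiple of $\sqrt\Omega$.

Set $A=A_0-\varepsilon E_A$ and $B=B_0+\varepsilon E_B$. Whenever both are small, (4.3) gives
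$$|\Psi_A-\Psi_B+\varepsilon\Phi|\le M'\varepsilon^2\Omega,$$
with $M'$ effective and independent of $\varepsilon$. Choose an effective $\varepsilon\le1/(16M')$ for which $A$ and $B$ are small. Then $\Psi_A-\Psi_B$ is positive somewhere in the Yes case and nowhere in the No case. Lemmas 4.5 and 4.1 complete the reduction. □

This completes the proof of Theorem 3.3.

## 5 Approximation

Membership in NP extends to all models if an exponentially small error is allowed. The method is that of Frederiksen and Miltersen [2013], which Bose *et al.* [2024] developed for bounded-memory strategies in partial-information games. We give the short argument for the present model.

**Theorem 5.1.** *Given an arbitrary DEC$_k$-MDP and rationals $\theta$ and $\varepsilon>0$ in binary, it is NP-complete to distinguish $\mathrm{val}>\theta$ from $\mathrm{val}\le\theta-\varepsilon$.*

*Proof.* The reduction of Proposition 3.5 gives hardness. For membership, shift the rewards and $\theta$ so that all rewards are positive.

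Suppose that $\mathrm{val}>\theta$. Consider the set of $\eta\in(0,1]$ for which some policy of gain above $\theta$ has all its probabilities in $\{0\}\cup[\eta,1]$. This set is a nonempty interval, and Proposition 3.6 gives an existential formula for it. By (F2), some policy of gain above $\theta$ has no nonzero probability below $2^{-2^{\mathrm{poly}(L)}}$, where $L$ is the input length.

A certificate lists nonnegative floating-point weights for the actions, with $b$-bit mantissas and exponents of polynomial length. At least one weight at each state is positive. The certificate represents the policy proportional to the weights.

Once the support is known, the gain can be computed from the positive weights by a circuit using only positive constants and the operations $+,\times,\div$. We use state elimination [Grassmann *et al.*, 1985] on the joint chain. Removing a nonabsorbing state $v$ by the update
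$$P(s,s')\leftarrow P(s,s')+\frac{P(s,v)P(v,s')}{\sum_{u\ne v}P(v,u)}$$
gives the chain observed outside $v$. Removing all transient states except a fresh copy of the initial state gives the absorption probabilities. Removing all but two states $s,s'$ of a recurrent class gives the ratio of their stationary probabilities, $p(s')/p(s)=P(s,s')/P(s',s)$. Zero entries are known from the graph and are omitted. The circuit has at most $M$ gates, for a polynomially bounded $M$.

Measure the error of an approximation $\tilde z$ to $z$ by $|\log(\tilde z/z)|$. Each gate at most doubles the largest error of its inputs, and rounding adds $O(2^{-b})$. The output error is therefore $O(2^{M-b})$, even if the inputs are rounded. The exponents keep polynomial length. A polynomially bounded $b$ makes the absolute error less than $\varepsilon/2$.

The verifier accepts if the computed gain exceeds $\theta-\varepsilon/2$. It accepts the rounding of the policy found above. Conversely, any accepted certificate represents a policy of gain above $\theta-\varepsilon$. □

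## 6 Conclusion

We determined the complexity of stationary average-reward control of independent agents for every choice of allowed periods. With coprime periods, deterministic policies remain optimal. For recurrent models, and for unichain models in which only parity matters, the value has the short certificate (3.2), even when no policy attains it. In the remaining cases the problem is $\exists\mathbb R$-complete. In those cases no exact mixed integer linear formulation, such as the one known for aperiodic models, can be constructed in polynomial time unless $\mathrm{NP}=\exists\mathbb R$.

The results concern stationary policies, and the $\exists\mathbb R$ lower bounds are proved for the strict comparison $\mathrm{val}>\theta$. A natural next step is to turn (3.2) into a practical algorithm for periodic models.

## References

[Basu *et al.*, 2006] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

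[Becker *et al.*, 2004] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[Bose *et al.*, 2024] S. Bose, R. Ibsen-Jensen, and P. Totzke. Bounded-memory strategies in partial-information games. arXiv:2405.09406, 2024.

[Bovy *et al.*, 2026] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

[Frederiksen and Miltersen, 2013] S. K. S. Frederiksen and P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. In *Proceedings of ISAAC*, 2013.

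[Goldman and Zilberstein, 2004] C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22:143–174, 2004.

[Grassmann *et al.*, 1985] W. K. Grassmann, M. I. Taksar, and D. P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33(5):1107–1116, 1985.

[Hansen and Sølvsten, 2020] K. A. Hansen and S. C. Sølvsten. Existential theory of the reals completeness of stationary Nash equilibria in perfect information stochastic games. arXiv:2006.08314, 2020.

[Junges *et al.*, 2021] S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 119:183–210, 2021.

[Kapovich and Millson, 2002] M. Kapovich and J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology*, 41(6):1051–1107, 2002.

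[Ouaknine and Worrell, 2014] J. Ouaknine and J. Worrell. Ultimate positivity is decidable for simple linear recurrence sequences. In *Proceedings of ICALP*, 2014.

[Petrik and Zilberstein, 2007] M. Petrik and S. Zilberstein. Average-reward decentralized Markov decision processes. In *Proceedings of IJCAI*, 2007.

[Puterman, 2005] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2005.

[Schaefer, 2013] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, pages 461–482. Springer, 2013.

[Schaefer and Štefankovič, 2017] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60(2):172–193, 2017.

[Tsitsiklis and Athans, 1985] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control*, 30(5):440–446, 1985.
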